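# Optimal Error Bounds for the Saddle-Point Accountant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle-point accountant of Alghamdi et al. estimates the privacy curve of a composition in closed form and certifies the estimate with the Berry–Esseen theorem. We replace this certificate by one whose leading term is optimal. The new bound is explicit, holds for every number $n$ of compositions, and needs no additional hypothesis. Its leading term is quadratic, rather than linear, in the privacy loss of a single step. For steps of size $n^{-1/2}$, the certified relative error therefore falls from order $n^{-1/2}$ to order $n^{-1}$, even for discrete mechanisms. Randomized response attains both ends of the new interval up to a remainder term, and no accountant that reads a fixed number of cumulants at the saddle point can give an asymptotically shorter interval in the worst case. For self-compositions of mechanisms such as the subsampled Gaussian, we certify relative error $O(1/n)$ uniformly down to exponentially small $\delta$. The proofs place the tilted payoff between two band-limited functions.

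## 1 Introduction

A differentially private (DP) algorithm is often a long sequence of private steps, and an accountant must turn the guarantees of the steps into a guarantee for the whole. Suppose that step $j$ is dominated by a pair of distributions $(P_j,Q_j)$. Its privacy loss random variable (PLRV) is $L_j=\log\frac{dP_j}{dQ_j}$, evaluated at a sample from $P_j$. Take the $L_j$ independent and put $L=L_1+\dots+L_n$. The adaptive composition is then $(\varepsilon,\delta_L(\varepsilon))$-DP [DRS22, ZDW22], where
$$\delta_L(\varepsilon)=\mathbb E\big[(1-e^{\varepsilon-L})^+\big].$$
Since the relevant values of $\delta$ are tiny, an estimate of $\delta_L$ should have small *relative* error.

The saddle-point accountant (SPA) of Alghamdi, Asoodeh, Calmon, Gomez, Kosut, Sankar and Wei [AAC+22] works with $K(t)=\log\mathbb E e^{tL}$. It tilts $L$ exponentially by $t>0$ and replaces the tilted law by a Gaussian of variance $\sigma^2=K''(t)$, which gives an estimate $\delta_{\rm CLT}$. Their main guarantee [AAC+22, Theorem 5] is
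$$|\delta_L-\delta_{\rm CLT}|\le \mathrm{err}_{\rm SP}:=e^{K(t)-\varepsilon t}\,\frac{t^t}{(1+t)^{1+t}}\cdot\frac{1.12\,\mathrm P}{\sigma^3},\tag{1}$$
where $\mathrm P$ is the sum of the third absolute central moments of the tilted steps. Their Theorem 7 finds the decay rate of $\mathrm{err}_{\rm SP}$ when $\varepsilon$ lies $b=o(n^{1/6})$ standard deviations above $\mathbb EL$. Relative to $\delta_L$, this rate is $(1+b)/\sqrt n$.

We determine the optimal form of (1). Let $\delta_{\rm EW}$ be $\delta_{\rm CLT}$ with one Edgeworth term added, and set
$$\mathsf D=\frac{e^{K(t)-\varepsilon t}}{\sqrt{2\pi}\,\sigma\,t(t+1)},\qquad \gamma=\frac{K'(t)-\varepsilon}{\sigma}.$$
The quantity $\mathsf D$ is the natural scale of the estimates at the saddle point. Our bound uses two moment ratios, defined in Section 2: an *effective span* $h$, which measures the size of one step, and a fourth-moment ratio $\Lambda$, typically of order $1/n$. For every composition and every admissible tilt,
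$$\boxed{\;e^{-\gamma^2/2}(M_--1)-R\;\le\;\frac{\delta_L-\delta_{\rm EW}}{\mathsf D}\;\le\; e^{-\gamma^2/2}(M_+-1)+R.\;}\tag{2}$$
Here $R=3\Lambda+\tfrac12t(t+1)h^2\sqrt\Lambda$ and, with $B(x)=x/(1-e^{-x})$,
$$\boxed{\;M_-=(t+1)B(th)-tB((t+1)h),\qquad M_+=\frac{B(th)^{t+1}}{B((t+1)h)^{t}}.\;}\tag{3}$$

The result has three main features.

1. **A better order of accuracy.** We have $|M_\pm-1|\le t(t+1)h^2/12$, whereas $\mathrm{err}_{\rm SP}/\mathsf D$ is linear in the step size. For steps of size $n^{-1/2}$, the scaling that keeps the total budget bounded, the relative error becomes $O((1+b)^2/n)$. For a fixed mechanism whose PLRV has an absolutely continuous component, a companion bound gives $O(1/n)$. Both rates hold for $b$ up to order $\sqrt n$.

2. **Optimal constants.** For every $t$ and $h$, neither $M_-$ nor $M_+$ can be improved. This stays true if $\delta_{\rm EW}$ is replaced by any formula in a fixed number of cumulants at the saddle point.

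3. **No additional cost or hypothesis.** The bound can be computed from the cumulant generating functions of the steps and their first four derivatives at $t$. For a self-composition, the number of operations does not depend on $n$.

Section 2 fixes notation and reviews earlier work. Section 3 develops the tools, Section 4 states the error bounds, and Section 5 evaluates them on an example. The proofs are in the appendices.

## 2 Setup and Related Work

**Tilted privacy losses.** Throughout, the $L_j$ are real-valued and independent, and $L$ is not constant. Write $K_j(t)=\log\mathbb Ee^{tL_j}$, so that $K=\sum_jK_j$. As in [AAC+22], the tilt $t$ lies in the interior of $\mathcal C=\{t>0:K(t)<\infty\}$.

Let the $\tilde L_j$ be independent, with laws $e^{tx-K_j(t)}\,\mathbb P(L_j\in dx)$. Put $X_j=\tilde L_j-K_j'(t)$, $\sigma_j^2=\mathbb EX_j^2$ and $X=\sum_jX_j$. Then $\mathrm P=\sum_j\mathbb E|X_j|^3$, and a change of measure gives
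$$\delta_L(\varepsilon)=e^{K(t)-\varepsilon t}\,\mathbb E\,g(X+\gamma\sigma),\qquad g(x)=\big(e^{-tx}-e^{-(t+1)x}\big)\mathbf 1_{x\ge0}.\tag{4}$$
The Fourier transform of the payoff $g$ is
$$\hat g(s)=\int g(x)e^{-isx}dx=\frac1{(t+is)(t+1+is)}.$$
It satisfies
$$|\hat g(s)|\le\min\Big\{\frac1{t(t+1)},\frac1{s^2}\Big\},\qquad |\hat g'(s)|\le\frac2{|s|^3}.\tag{5}$$
The *saddle point* $t_0$ is the solution of $K'(t)=\varepsilon+1/t+1/(t+1)$.

**Definition 1 (Effective span).** Let $Y_j=X_j-X_j'$, where $X'_j$ is an independent copy of $X_j$. Let
$$\lambda_j=\tfrac12\mathbb EY_j^4=\mathbb EX_j^4+3\sigma_j^4=K_j^{(4)}(t)+6K_j''(t)^2,$$
and define
$$\Lambda=\frac{\sum_j\lambda_j}{\sigma^4},\qquad h_*=\frac{\sum_j\mathbb E|Y_j|^3}{2\sigma^2},\qquad h^*=\sigma\sqrt\Lambda .$$
An *effective span* is any number $h\in[h_*,h^*]$.

The Cauchy–Schwarz inequality gives $h_*\le h^*$. From $|Y_j|^3\le Y_j^2(|X_j|+|X_j'|)$ we get $\mathbb E|Y_j|^3\le4\mathbb E|X_j|^3$, and hence
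$$h_*\le 2\mathrm P/\sigma^2.\tag{6}$$
If each $L_j$ takes two values at distance $h$, then $Y_j\in\{0,\pm h\}$ and $h_*=h^*=h$. An example is $\eta$-DP randomized response, for which $L_j=\pm\eta$ and $h=2\eta$.

**Privacy accountants.** The closest work is [AAC+22] and its conference version [AGA+23]. Formula (4), the saddle-point equation, and the proposal to expand the tilted law in an Edgeworth series all come from there. The Edgeworth accountant [WGZ+22] gives finite-sample bounds by expanding the untilted distribution functions. Numerical accountants [GLW21, GKKM22, ZDW22, SSW26] reach higher accuracy with more computation. They use the whole law of each step, so our lower bound does not apply to them.

**Saddle-point error bounds.** For tail probabilities, lattice oscillations and relative error $O(1/n)$ under smoothness conditions are classical [BR60, Jen95]. Without smoothness, finite-sample bounds appear in [AGMP20] and [NHRK24]. Theorem 1 of the latter gives relative error $O((1+b)/\sqrt n)$, the same order as (1).

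For *absolute* error, it is known that a payoff with a kink, as opposed to a jump, allows one more order of expansion. See [EKJ09] for the call payoff and [Shv26] for shuffled mechanisms. To our knowledge, an inequality such as (2), with optimal leading constants at every tilt, is new.

**Band-limited approximation.** Bounding probabilities through band-limited majorants goes back to Prawitz [Pra72], and Lemma 3(a) is a variant of his inequality for characteristic functions [Pra73]. The functions in Lemma 2 are of Beurling–Selberg type [Vaa85]. We obtain them by the interpolation and Laplace-transform method developed for truncated exponentials in [GV81, CL13], and we claim no novelty for that method. Chirre and Helfgott [CH25] follow a similar strategy for arithmetic sums.

## 3 Band-Limited Accounting Methodology

### 3.1 The Edgeworth-Corrected Estimate

With $\rho=K'''(t)/\sigma^3$ and $\varphi$ the standard normal density, define
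$$\delta_{\rm EW}=e^{K(t)-\varepsilon t}\int g(\sigma(z+\gamma))\,\varphi(z)\Big(1+\frac\rho6(z^3-3z)\Big)dz.\tag{7}$$
Setting $\rho=0$ gives $\delta_{\rm CLT}$. Let $q(z)=\varphi(z)^{-1}\int_z^\infty\varphi$. Three integrations by parts give the closed form
$$\delta_{\rm EW}=e^{K(t)-\varepsilon t}\varphi(\gamma)\big[J(t\sigma)-J((t+1)\sigma)\big],$$
$$J(u)=q(u-\gamma)+\frac\rho6\big(u\gamma+u^2-u^3q(u-\gamma)\big).$$

The function $t(t+1)g$ is the density of a sum $W$ of two independent exponential variables with rates $t$ and $t+1$. Hence
$$\frac{\delta_{\rm EW}}{\mathsf D}=\mathbb E\Big[e^{-U^2/2}\Big(1+\frac\rho6(U^3-3U)\Big)\Big],\qquad U=\frac W\sigma-\gamma.\tag{8}$$

Put $v=(t^{-2}+(t+1)^{-2})/\sigma^2$. The leading steepest-descent estimate of [AAC+22], for which that paper gives no error bound, is $\delta_{\rm MSD}=\mathsf D/\sqrt{1+v}$ at $t=t_0$. The next proposition transfers our bounds to $\delta_{\rm CLT}$ and $\delta_{\rm MSD}$.

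**Proposition 1.** *At $t=t_0$ we have $e^{-v/2}\mathsf D\le\delta_{\rm CLT}\le\mathsf D$, and*
$$|\delta_{\rm EW}-\delta_{\rm CLT}|\le\tfrac54\sqrt\Lambda\,v^{3/2}\,\mathsf D,\qquad|\delta_{\rm CLT}-\delta_{\rm MSD}|\le\tfrac98v^2\,\mathsf D.$$

*Proof.* See Appendix A. ∎

### 3.2 A Majorant and a Minorant of the Payoff

Fix $h>0$ and put $T=2\pi/h$. For $0\le\theta\le h$, consider the Riemann sum
$$G(\theta)=h\sum_{k\ge0}g(\theta+kh)=\frac{B(th)}te^{-t\theta}-\frac{B((t+1)h)}{t+1}e^{-(t+1)\theta}.$$
We have $G(0)=G(h)$, and $G$ first increases and then decreases. Its minimum and maximum are attained at
$$\theta_-=0\qquad\text{and}\qquad\theta_+=\log\frac{B((t+1)h)}{B(th)}\in(0,h).$$
Substitution shows that $M_\pm=t(t+1)G(\theta_\pm)$.

By Poisson summation, $G(\theta)=\sum_m\hat g(mT)e^{imT\theta}$. So (5) gives
$$|M_\pm-1|\le t(t+1)h^2/12.\tag{9}$$
Each set $\{g>y\}$ is an interval, and the numbers of points that two shifts of $h\mathbb Z$ place in it differ by at most one. Integrating over $0<y<g_{\max}:=\max g=t^t/(1+t)^{1+t}$ gives
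$$M_+-M_-\le t(t+1)\,h\,g_{\max}.\tag{10}$$

**Lemma 2.** *There are real functions $H_\pm(x)=\frac1{2\pi}\int\hat H_\pm(s)e^{isx}ds$, with $\hat H_\pm$ continuous and zero for $|s|\ge T$, such that:*

*(a) $H_-\le g\le H_+$ on $\mathbb R$, and $H_\pm=g$ on $\theta_\pm+h\mathbb Z$;*

*(b) $\hat H_\pm(0)=M_\pm/(t(t+1))$;*

*(c) $\hat H_\pm-\hat g$ is Lipschitz on $[-T,T]$ with constant $h^3/(12\pi)$.*

*Proof.* See Appendix B. ∎

### 3.3 The Characteristic Function of the Tilted PLRV

By Lemma 2, only frequencies below $T$ matter. When $h$ is an effective span, moments control all of these frequencies. Write
$$\psi(s)=\mathbb Ee^{isX},\qquad\chi=\psi\,\mathbf 1_{[-T/2,T/2]},$$
$$\psi_0(s)=e^{-\sigma^2s^2/2},\qquad\psi_1(s)=\psi_0(s)\Big(1+\frac\rho6(i\sigma s)^3\Big).$$
We use the norm $\|f\|=\frac\sigma{\sqrt{2\pi}}\int|f(s)|\,ds$, for which $\|\psi_0\|=1$.

**Lemma 3.** *Let $h$ be an effective span. Then:*

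*(a) for $|s|\le T$, we have $|\psi(s)|\le\exp\big(-\frac{\sigma^2}8\min\{|s|,T-|s|\}^2\big)$;*

*(b) $\|\chi-\psi_1\|\le3\Lambda$ and $\|\chi-\psi_0\|\le3\sqrt\Lambda$.*

*Proof.* See Appendix C. ∎

## 4 Error Bound Analysis

### 4.1 Bounds for Every Tilt

**Theorem 4.** *Let $t$ lie in the interior of $\mathcal C$, let $\varepsilon\in\mathbb R$, and let $h$ be an effective span. Define $M_\pm$ by (3), and let $R=3\Lambda+\frac12t(t+1)h^2\sqrt\Lambda$. Then*
$$e^{-\gamma^2/2}(M_--1)-R\le\frac{\delta_L(\varepsilon)-\delta_{\rm EW}}{\mathsf D}\le e^{-\gamma^2/2}(M_+-1)+R.$$
*In particular,*
$$\frac{|\delta_L(\varepsilon)-\delta_{\rm EW}|}{\mathsf D}\le3\Lambda+t(t+1)h^2\Big(\frac1{12}+\frac{\sqrt\Lambda}2\Big).\tag{11}$$
*In addition,*
$$\frac{|\delta_L(\varepsilon)-\delta_{\rm EW}|}{\mathsf D}\le3\Lambda+\sqrt{\frac2\pi}\,\sigma\,t(t+1)\int_{\pi/h}^\infty\frac{|\psi(s)|}{s^2}\,ds.\tag{12}$$

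*Proof.* See Appendix D. ∎

**Comparison with the Berry–Esseen certificate.** Take $h=h_*$. By (6), the interval in (1) has length
$$2\,\mathrm{err}_{\rm SP}\ge1.12\sqrt{2\pi}\;t(t+1)\,h\,g_{\max}\,\mathsf D.$$
Using (9), (10) and $g_{\max}\ge1/(e(t+1))$, we obtain
$$\frac{(M_+-M_-)\,\mathsf D}{2\,\mathrm{err}_{\rm SP}}\le\frac1{2.8}\,\min\Big\{1,\frac{(t+1)h}2\Big\}.$$
Thus the leading part of the new interval is always at least $2.8$ times shorter, and the gain is unbounded as $(t+1)h\to0$. When $\Lambda$ is not small, the remainder $R$ can outweigh this gain, and one should intersect the two intervals.

### 4.2 Optimality of the Constants

**Theorem 5.** *Fix $t,h>0$, and define $M_\pm$ by (3).*

*(a) Suppose that each $L_j$ takes two values at distance $h$, and that $L-\varepsilon\in\theta_\pm+h\mathbb Z$ almost surely. Then, with the same choice of sign,*
$$\Big|\frac{\delta_L(\varepsilon)-\delta_{\rm EW}}{\mathsf D}-e^{-\gamma^2/2}(M_\pm-1)\Big|\le R.$$

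*(b) Fix an integer $m\ge4$. For each large $n$ there are $\varepsilon_n>0$ and two lists of $n$ pairs of distributions, with total PLRVs $L^+$ and $L^-$, such that:*

- *the values $K_j^{(k)}(t)$, for $1\le j\le n$ and $0\le k\le m$, are the same for both lists;*
- *$t$ is the saddle point at $\varepsilon_n$, and $h^*\to h$, $\Lambda\to0$, $\gamma\to0$, $\delta_{\rm EW}/\mathsf D\to1$;*
- *$\delta_{L^+}(\varepsilon_n)/\mathsf D\to M_+$ and $\delta_{L^-}(\varepsilon_n)/\mathsf D\to M_-$.*

*Proof.* See Appendix E. ∎

**Remark 1.** Consider an accountant that is valid for all pairs of distributions and sees only the numbers $K_j^{(k)}(t)$ with $k\le m$. It cannot distinguish the two lists in (b). Its interval must therefore contain $[(M_-+o(1))\mathsf D,\,(M_++o(1))\mathsf D]$. Theorem 4 with $h=h^*$ returns an interval of exactly this form using $m=4$. In particular, further steepest-descent or Edgeworth terms cannot improve the leading worst-case error.

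### 4.3 Decay Rate of the Relative Error at the Saddle Point

We now take $t=t_0$ and $\varepsilon=\mathbb EL+b\sqrt{\operatorname{Var}L}$. The mechanisms, the number $b$, and a step size $\eta\in(0,1]$ may all depend on $n$.

**Assumption 1.** The saddle point $t_0$ exists in the interior of $\mathcal C$. There are constants $c,C>0$ such that $0\le b\le C\sqrt n$ and, at every tilt $t\in[0,t_0]$,
$$K''(t)\ge cn\eta^2,\qquad\sum_j\mathbb EX_j^4\le Cn\eta^4.$$

**Remark 2.** This assumption involves fourth moments, whereas the rate theorem of [AAC+22] assumes convergence of the first three. It holds in the following two settings.

(i) *Self-composition of a fixed mechanism*, with $\eta=1$. Fix $t_1$ in the interior of $\mathcal C$, and let $\mathbb EL\le\varepsilon\le K'(t_1)-2/t_1$. Then $t_0\le t_1$. The tilted moments are continuous on $[0,t_1]$ because $\mathbb Ee^{-L_1}\le1$.

(ii) *Small, possibly different, steps*, with $|L_j|\le\eta$ and $\operatorname{Var}L\ge c_0n\eta^2$. A tilt $t\le1/\eta$ changes each law by a factor in $[e^{-2},e^2]$. Hence $K'(1/\eta)-K'(0)\ge e^{-2}c_0n\eta$. So $t_0\le1/\eta$ whenever $b\le\frac12e^{-2}c_0\sqrt n$ and $n$ is large.

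**Theorem 6.** *Suppose that Assumption 1 holds, and put $r=(1+b)/\sqrt n$. The following hold for all large $n$.*

*(a) With implied constants depending only on $c$ and $C$,*
$$\Big|\frac{\delta_L}{\delta_{\rm EW}}-1\Big|=O\big(r(r+\eta)\big),\qquad\text{whereas}\qquad\frac{\mathrm{err}_{\rm SP}}{\delta_{\rm EW}}\asymp r.$$

*(b) The order $r(r+\eta)$ is attained by $n$-fold $\eta$-DP randomized response whenever $\varepsilon\in n\eta+2\eta\mathbb Z$ and $b$ exceeds a constant.*

*(c) In the setting of Remark 2(i), suppose that the law of $L_1$ has a nonzero absolutely continuous component. Then $\delta_L/\delta_{\rm EW}=1+O(1/n)$, uniformly over that range of $\varepsilon$.*

*(d) The upper bounds in (a) and (c) hold for $\delta_{\rm CLT}$ after adding $O((1+b)^{-3}n^{-1/2})$. They hold for $\delta_{\rm MSD}$ after adding $O((1+b)^{-4})$.*

*Proof.* See Appendix F. ∎

Part (c) covers the Gaussian and Laplace mechanisms and their subsampled versions, with fixed parameters. When $b\asymp\sqrt n$, so that $\delta_L$ is exponentially small, all three estimates have relative error $O(1/n)$ for these mechanisms. In the same regime, the relative error certified by (1) does not tend to zero.

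## 5 A Numerical Example

Consider $n$-fold randomized response with $\eta=n^{-1/2}$, and choose $\varepsilon$ so that $t_0=5$. With $\tau=\tanh(5.5\,\eta)$, we have
$$\sigma^2=1-\tau^2,\qquad h=2\eta,\qquad\Lambda=h^2/\sigma^2,\qquad\mathrm P/\sigma^2=\eta(1+\tau^2).$$
For $n=10^4$, this corresponds to $\varepsilon\approx5.13$ and $\mathsf D\approx3.2\times10^{-7}$. Substituting into the two bounds gives the following certified errors, in units of $\mathsf D$.

| $n$ | Bound (1) | Bound (11) |
|---|---|---|
| $10^2$ | $0.71$ | $0.40$ |
| $10^4$ | $5.7\times10^{-2}$ | $2.3\times10^{-3}$ |
| $10^6$ | $5.6\times10^{-3}$ | $2.2\times10^{-5}$ |

## 6 Conclusion

The leading worst-case error of saddle-point accounting is set by the smallest and largest Riemann sums of the tilted payoff, taken with mesh equal to the effective span. This gives an explicit certificate under the hypotheses of the Berry–Esseen bound, and it gains an order of accuracy for small steps. Any further improvement of the leading term requires information beyond a fixed number of cumulants, such as the high-frequency integral in (12).

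## Appendix A. Proof of Proposition 1

By Cauchy–Schwarz,
$$|\rho|\le \frac{\mathrm P}{\sigma^3}\le\frac1{\sigma^3}\sum_j\sigma_j\sqrt{\lambda_j}\le\sqrt\Lambda.\tag{13}$$
At the saddle point, the variable $U$ in (8) has mean $0$ and variance $v$. Its fourth moment is $3v^2+6(t^{-4}+(t+1)^{-4})/\sigma^4\le9v^2$, so $\mathbb E|U|^3\le3v^{3/2}$.

Since $\delta_{\rm CLT}/\mathsf D=\mathbb Ee^{-U^2/2}$, Jensen's inequality gives the first claim. Using $\mathbb EU=0$,
$$\big|\mathbb E(U^3-3U)e^{-U^2/2}\big|\le\mathbb E|U|^3+3\,\mathbb E\big[|U|(1-e^{-U^2/2})\big]\le\tfrac52\mathbb E|U|^3.$$
Together with (8) and (13), this gives the second claim. By Taylor's theorem, both $\mathbb Ee^{-U^2/2}$ and $(1+v)^{-1/2}$ lie in $[1-\frac v2,\,1-\frac v2+\frac98v^2]$. This gives the third. ∎

## Appendix B. Proof of Lemma 2

**Construction.** Let $\theta\in\{\theta_-,\theta_+\}$. For $k\ge0$, put $x_k=\theta+kh$, $c_k=g(x_k)$ and $d_k=g'(x_k)$. When $\theta=0$, define instead $d_0=-\sum_{k\ge1}d_k$. Since $G'(\theta_+)=0$, we have $\sum_kd_k=0$ in both cases. Set
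$$H(x)=\frac{h^2}{\pi^2}\sin^2\frac{\pi(x-\theta)}h\;\sum_{k\ge0}\Big[\frac{c_k}{(x-x_k)^2}+\frac{d_k}{x-x_k}\Big].$$
The singularities are removable, and $H=g$ on $\theta+h\mathbb Z$.

We use the elementary identities
$$\frac{h^2\sin^2(\pi x/h)}{\pi^2x^2}=\frac h{2\pi}\int_{-T}^T\Big(1-\frac{|s|}T\Big)e^{isx}ds,\qquad\frac{h^2\sin^2(\pi x/h)}{\pi^2x}=\frac h{2\pi}\int_{-T}^T\frac{\operatorname{sgn}s}{iT}e^{isx}ds.$$
Since $c_k$ and $d_k$ decay exponentially, they give the required representation, with
$$\hat H(s)=h\sum_{k\ge0}\Big[\Big(1-\frac{|s|}T\Big)c_k+\frac{\operatorname{sgn}s}{iT}d_k\Big]e^{-isx_k}\qquad(|s|\le T).\tag{14}$$
Because $\sum_kd_k=0$, this function is continuous at $0$ and vanishes at $\pm T$. Also $\hat H(0)=G(\theta)$, which proves (b).

**Proof of (a).** Put $\vartheta=\theta/h\in[0,1)$, $\alpha=th$, $\beta=(t+1)h$ and $B_\vartheta(u)=B(u)e^{-\vartheta u}$. Then $H(hy)=\pi^{-2}\sin^2(\pi(y-\vartheta))\,S(y)$, where
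$$S(y)=\sum_{k\ge0}\Big[\frac{c_k}{(y-\vartheta-k)^2}+\frac{hd_k}{y-\vartheta-k}\Big].$$
For $\Re y<0$, termwise integration gives
$$S(y)=\int_0^\infty e^{uy}N(u)\,du,\qquad N(u)=\sum_{k\ge0}(uc_k-hd_k)e^{-u(\vartheta+k)}.\tag{15}$$
Sum the geometric series. The special choice of $d_0$ only adds a constant to $N$, and $N(0)=0$. Therefore
$$N(u)=B_\vartheta(u+\alpha)-B_\vartheta(u+\beta)+a,\qquad a=B_\vartheta(\beta)-B_\vartheta(\alpha).$$
We use this formula to define $N$ on all of $\mathbb R$.

Expanding $B_\vartheta$ in a geometric series on each half-line gives, for $\vartheta-1<\Re y<\vartheta$,
$$\int_{\mathbb R}e^{uy}B_\vartheta(u)\,du=\sum_{k\in\mathbb Z}\frac1{(y-\vartheta-k)^2}=\frac{\pi^2}{\sin^2\pi(y-\vartheta)}.$$
Hence, for $\vartheta-1<\Re y<0$,
$$S(y)=\frac{\pi^2(e^{-\alpha y}-e^{-\beta y})}{\sin^2\pi(y-\vartheta)}-\int_{-\infty}^0e^{uy}(N(u)-a)\,du-\frac ay.$$
Both sides are meromorphic on $\Re y>\vartheta-1$, so the identity holds there too. For $y>0$ we have $a/y=\int_{-\infty}^0ae^{uy}du$. Combining this with (15),
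$$H(hy)-g(hy)=\frac{\sin^2\pi(y-\vartheta)}{\pi^2}\times\begin{cases}\int_0^\infty e^{uy}N(u)\,du,&y<0,\\[2pt]-\int_{-\infty}^0e^{uy}N(u)\,du,&y>0.\end{cases}$$

It remains to find the sign of $uN(u)$.

- Let $\theta=\theta_-=0$. The function $B(u)=\frac u2+\frac u2\coth\frac u2$ has $B''>0$. So $N$ is decreasing, $uN(u)\le0$, and $H\le g$.
- Let $\theta=\theta_+$. Then $a=0$ by the definition of $\theta_+$. Since $1/B(u)=\int_0^1e^{-uw}dw$ is log-convex, $B_\vartheta$ is log-concave. So $B_\vartheta(u+\alpha)/B_\vartheta(u+\beta)$ is nondecreasing, and it equals $1$ at $u=0$. Thus $uN(u)\ge0$ and $H\ge g$.

**Proof of (c).** Fix $0<s<T$, and let $V(x)=xg(x)e^{-isx}$. This function is continuously differentiable on $\mathbb R$. Differentiating (14) gives
$$\hat H'(s)=h\sum_{k\in\mathbb Z}w(\theta+kh),\qquad w=-iV-V'/T.$$
The special value of $d_0$ plays no role, because it is multiplied by $x_0=0$.

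The function $w$ is continuous and decays exponentially, and $\hat w(\xi)=(1+\xi/T)\,\hat g'(s+\xi)$. Poisson summation gives the absolutely convergent series
$$\hat H'(s)=\sum_{m\in\mathbb Z}(1+m)\,\hat g'(s+mT)\,e^{imT\theta}.$$
With $u=s/T$, (5) yields
$$|\hat H'(s)-\hat g'(s)|\le\frac2{T^3}\Big[\sum_{m\ge1}\frac{m+1}{(m+u)^3}+\sum_{m\ge2}\frac{m-1}{(m-u)^3}\Big].$$
The bracket is convex in $u\in[0,1]$, with endpoint values $\pi^2/3$ and $\pi^2/3-1$. So the right side is at most $2\pi^2/(3T^3)=h^3/(12\pi)$. Negative $s$ follows by complex conjugation. ∎

## Appendix C. Proof of Lemma 3

The statement is invariant under rescaling the $X_j$, so assume $\sigma=1$. Let $f_j(s)=\mathbb Ee^{isX_j}$. From $x\le e^{x-1}$,
$$|f_j(s)|\le\exp\big(-\tfrac12(1-|f_j(s)|^2)\big)=\exp\big(-\tfrac12\mathbb E[1-\cos sY_j]\big).\tag{16}$$

**Proof of (a).** The inequality $\sin\pi u\ge\pi u(1-u)$ on $[0,1]$ gives
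$$1-\cos x\ge\frac{x^2}2\Big(1-\frac{|x|}{2\pi}\Big)_+^2.$$
The function $y\mapsto(1-|s|y/2\pi)_+^2$ is convex and nonincreasing. Apply Jensen's inequality to the probability measure $\frac12\sum_jy^2\,\mathbb P(|Y_j|\in dy)$, whose mean is $h_*\le h$. For $|s|\le T$ this gives
$$\sum_j\mathbb E[1-\cos sY_j]\ge s^2(1-|s|/T)^2\ge\tfrac14\min\{|s|,T-|s|\}^2.$$
Now use (16).

**Proof of (b).** Let $\kappa_j=\mathbb EX_j^3$ and $z_j=-\sigma_j^2s^2/2+\kappa_j(is)^3/6$. Put
$$\omega=\prod_je^{z_j}=\psi_0\,e^{\rho(is)^3/6}.$$
Taylor's theorem gives $|f_j-1-z_j|\le s^4\,\mathbb EX_j^4/24$. Since $\Re z_j\le0$, we also have $|e^{z_j}-1-z_j|\le|z_j|^2/2$. Hence
$$|f_j-e^{z_j}|\le\frac{\lambda_js^4}{24}+\frac{\kappa_j^2s^6}{72}.$$

By (16) and $1-\cos x\ge x^2/2-x^4/24$, both $|f_j|$ and $|e^{z_j}|$ are at most
$$m_j=\exp\big(-\sigma_j^2s^2/2+\lambda_js^4/24\big).$$
Since $\lambda_j\ge4\sigma_j^4$, we have $m_j\ge e^{-3/8}$. By (13), $\sum_j\kappa_j^2\le\mathrm P^2\le\Lambda$. Telescoping the two products therefore gives, for all $s$,
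$$|\psi-\omega|\le e^{3/8}\,\Lambda\Big(\frac{s^4}{24}+\frac{s^6}{72}\Big)\exp\Big(-\frac{s^2}2+\frac{\Lambda s^4}{24}\Big).$$

Let $s_1=\sqrt{3/\Lambda}$. Since $h\le\sqrt\Lambda$, we have $s_1\le T/2$. On $|s|\le s_1$ the last exponent is at most $-3s^2/8$. So this range contributes to $\|\chi-\omega\|$ at most
$$e^{3/8}\Big[\frac3{24}\Big(\frac43\Big)^{5/2}+\frac{15}{72}\Big(\frac43\Big)^{7/2}\Big]\Lambda\le1.21\,\Lambda.$$

On $|s|>s_1$, part (a) gives $|\chi-\omega|\le e^{-s^2/8}+e^{-s^2/2}$. The Gaussian tail $\bar\Phi$ satisfies $x^2\bar\Phi(x)\le x\varphi(x)\le\varphi(1)$ for $x>0$. So this range contributes at most
$$4\bar\Phi(s_1/2)+2\bar\Phi(s_1)\le18\varphi(1)/s_1^2\le1.46\,\Lambda.$$
Thus $\|\chi-\omega\|\le2.67\,\Lambda$.

Finally, by (13),
$$\|\omega-\psi_1\|\le\frac{15}{72}\rho^2\le0.21\,\Lambda,\qquad\|\omega-\psi_0\|\le\frac{|\rho|}6\sqrt{\frac8\pi}\le0.27\sqrt\Lambda.$$
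This proves the first bound for all $\Lambda$, and the second for $\Lambda\le1$. For $\Lambda>1$, use $\|\chi\|+\|\psi_0\|\le2+1$. ∎

## Appendix D. Proof of Theorem 4

Let $(H,M)$ be either $(H_+,M_+)$ or $(H_-,M_-)$. Put
$$A=\hat H(0)-\hat g(0)=\frac{M-1}{t(t+1)},$$
so that $|A|\le h^2/12$ by (9). Define
$$I[f]=\frac{e^{K(t)-\varepsilon t}}{2\pi\mathsf D}\int f(s)e^{is\gamma\sigma}ds.$$
Then $|I[f]|\le t(t+1)\|f\|$. By Fourier inversion and Fubini's theorem,
$$I[\hat H\psi]=\frac{e^{K(t)-\varepsilon t}}{\mathsf D}\,\mathbb EH(X+\gamma\sigma),\qquad I[\hat g\psi_1]=\frac{\delta_{\rm EW}}{\mathsf D},\qquad I[A\psi_0]=e^{-\gamma^2/2}(M-1).$$

We use the identity
$$\hat H\psi-\hat g\psi_1-A\psi_0=\hat g(\chi-\psi_1)+A(\chi-\psi_0)+(\hat H-\hat g-A)\chi+\hat H(\psi-\chi).$$
By (5) and Lemma 3(b), the first term on the right has norm at most $3\Lambda/(t(t+1))$. The second has norm at most $h^2\sqrt\Lambda/4$.

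For the third term, Lemma 2(c) gives $|\hat H(s)-\hat g(s)-A|\le h^3|s|/(12\pi)$.

The fourth term is supported on $T/2\le|s|\le T$. There, $\hat H(\pm T)=0$, Lemma 2(c) and (5) give
$$|\hat H(s)|\le\frac{h^3}{12\pi}(T-|s|)+\frac1{s^2}-\frac1{T^2}\le\Big(\frac1{12\pi}+\frac3{4\pi^3}\Big)h^3\,(T-|s|).$$
By Lemma 3(a), the norms of the third and fourth terms add up to at most
$$\Big(\frac1{6\pi}+\frac3{4\pi^3}\Big)h^3\cdot\frac{2\sigma}{\sqrt{2\pi}}\int_0^\infty ue^{-\sigma^2u^2/8}du=\Big(\frac1{6\pi}+\frac3{4\pi^3}\Big)\frac{8h^3}{\sqrt{2\pi}\,\sigma}\le\frac{h^3}{4\sigma}.$$

Since $h/\sigma\le\sqrt\Lambda$, we conclude that
$$\Big|\frac{e^{K(t)-\varepsilon t}\,\mathbb EH_\pm(X+\gamma\sigma)-\delta_{\rm EW}}{\mathsf D}-e^{-\gamma^2/2}(M_\pm-1)\Big|\le R.\tag{17}$$
The two-sided bound follows from (17), (4) and $H_-\le g\le H_+$. Inequality (11) then follows from (9).

For (12), write
$$\frac{\delta_L-\delta_{\rm EW}}{\mathsf D}=I[\hat g(\chi-\psi_1)]+I[\hat g(\psi-\chi)].$$
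The first term is at most $3\Lambda$ in absolute value, as above. In the second, use $|\hat g(s)|\le s^{-2}$. ∎

## Appendix E. Proof of Theorem 5

**Proof of (a).** The variable $X+\gamma\sigma=\sum_j\tilde L_j-\varepsilon$ takes values in $\theta_\pm+h\mathbb Z$, where $H_\pm=g$. So the claim is (17).

**Proof of (b).** We add one step that shifts the lattice without changing the cumulants. The construction uses the standard reproduction property of exponential B-splines.

Let $z_1,\dots,z_{m+3}$ be the list $0,-1,t,\dots,t$, with $m+1$ copies of $t$. Let $V_1,\dots,V_{m+3}$ be independent, where $V_l$ has density proportional to $e^{-z_lx}$ on $[0,h]$. Let $p$ be the density of $x_0+\sum_lV_l$, with $x_0$ chosen so that $\int e^{-x}p(x)\,dx=1$. Then $p$ is continuous with compact support, and
$$\Pi(z):=\int e^{zx}p(x)\,dx=\mathrm{const}\cdot e^{zx_0}\prod_l\frac{e^{(z-z_l)h}-1}{z-z_l}.$$
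For each integer $\ell\ne0$, the function $\Pi$ vanishes at $i\ell T$ and at $-1+i\ell T$. It vanishes to order $m+1$ at $t+i\ell T$.

For $u\in\mathbb R$, let $\mu_u$ be the measure with mass $hp(x)$ at each $x\in u+h\mathbb Z$. By Poisson summation,
$$\int x^ke^{zx}\,d\mu_u=\Pi^{(k)}(z)\qquad\text{for }(z,k)\in\{(0,0),(-1,0),(t,0),\dots,(t,m)\}.$$
So $\mu_u$ and $e^{-x}\mu_u$ are probability measures, and the PLRV of this pair has law $\mu_u$. Its cumulant generating function and the first $m$ derivatives, evaluated at $t$, do not depend on $u$.

Let $L_1\sim\mu_u$. Let $L_2,\dots,L_n$ be PLRVs of $(h/2)$-DP randomized response, and call their sum $S$. Put $\varepsilon_n=K'(t)-1/t-1/(t+1)$. This number does not depend on $u$, and it is positive for large $n$. We have $\sigma^2\asymp n$, $h^*\to h$, $\Lambda=O(1/n)$ and $\gamma\to0$. By (8), $\delta_{\rm EW}/\mathsf D\to1$.

Define $L^\pm$ by choosing $u$ so that $L-\varepsilon_n\in\theta_\pm+h\mathbb Z$. For $x$ in the support of $\mu_u$, apply (a) to $S$ at the threshold $\varepsilon_n-x$, with tilt $t$. These $x$ are bounded uniformly in $n$, so the corresponding $\gamma$ and $R$ tend to zero uniformly. With (8), and writing $K_S=K-K_1$, this gives
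$$\delta_S(\varepsilon_n-x)=(M_\pm+o(1))\,\frac{e^{K_S(t)-\varepsilon_nt+tx}}{\sqrt{2\pi K_S''(t)}\;t(t+1)}$$
uniformly in $x$. Now use $\delta_L(\varepsilon_n)=\mathbb E\,\delta_S(\varepsilon_n-L_1)$ and $K_S''(t)/K''(t)\to1$. We obtain $\delta_{L^\pm}(\varepsilon_n)/\mathsf D\to M_\pm$. ∎

## Appendix F. Proof of Theorem 6

Assumption 1 and Cauchy–Schwarz give $K''\asymp n\eta^2$ on $[0,t_0]$. They also give $\Lambda=O(1/n)$ and $h:=h^*=O(\eta)$.

The saddle-point equation reads
$$\int_0^{t_0}K''(t)\,dt=b\sqrt{K''(0)}+\frac1{t_0}+\frac1{t_0+1}.$$
So $u=t_0\eta\sqrt n$ satisfies $u\asymp b+1/u$, which forces $u\asymp1+b$. Consequently, at $t=t_0$,
$$t\eta\asymp r,\qquad t(t+1)\eta^2\asymp r(r+\eta),\qquad v\asymp\gamma^2\asymp(1+b)^{-2}.\tag{18}$$
By Proposition 1, each of $\delta_{\rm EW}$, $\delta_{\rm CLT}$ and $\delta_{\rm MSD}$ is $\asymp\mathsf D$ for large $n$.

**Proof of (a).** The upper bound follows from (11), (18) and $1/n\le r^2$. Next,
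$$\frac{\mathrm{err}_{\rm SP}}{\mathsf D}=1.12\sqrt{2\pi}\;t\Big(\frac t{1+t}\Big)^t\,\frac{\mathrm P}{\sigma^2}.$$
The factor $(t/(1+t))^t$ lies in $[1/e,1]$. Also $\sigma^3/\sqrt n\le\sum_j\sigma_j^3\le\mathrm P\le\sigma^3\sqrt\Lambda$, so $\mathrm P/\sigma^2\asymp\eta$. Hence $\mathrm{err}_{\rm SP}/\mathsf D\asymp t\eta\asymp r$.

**Proof of (b).** Here $h=2\eta$. The quotient $(1-M_-)/(t(t+1)h^2)$ is the second divided difference of $B$ at $0$, $th$ and $(t+1)h$. It therefore equals $B''(\xi)/2$ for some $\xi\in[0,(t+1)h]$. This interval is bounded by (18), and $B''>0$. So
$$1-M_-\asymp r(r+\eta)\ge(1+b)^2/n.$$
On the other hand, $\gamma=O(1)$ and $R=O\big(1/n+r(r+\eta)/\sqrt n\big)$. Theorem 5(a) gives the claim once $b$ and $n$ are large enough.

**Proof of (c).** There is a nonzero, compactly supported, absolutely continuous measure $\nu$ that lies below the law of $\tilde L_1$ for every tilt in $[0,t_1]$. Hence
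$$|\mathbb Ee^{is\tilde L_1}|\le1-\nu(\mathbb R)+\Big|\int e^{isx}\,d\nu\Big|.$$
Since $h=O(1)$, we have $\pi/h\ge s_0$ for a constant $s_0>0$. By continuity and the Riemann–Lebesgue lemma, the right side is at most some $\kappa<1$ for all $s\ge s_0$. The last term of (12) is then $O(\sqrt n\,\kappa^n)$, and the first is $O(1/n)$.

**Proof of (d).** Apply Proposition 1 with (18). For $\delta_{\rm MSD}$, also use $2(1+b)^{-3}n^{-1/2}\le n^{-1}+(1+b)^{-6}$. ∎
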